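# Finite Confounders and Sharp Causal Bounds for a Continuous Outcome: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of bounding causal effects on a continuous outcome in an arbitrary causal diagram whose other observed variables are discrete. The standard route to sharp bounds replaces the unobserved confounders by variables with finitely many values. This is possible in every diagram when the outcome is discrete, and Zhang and Bareinboim (2021) showed that it remains possible in the instrumental variable model when the outcome is continuous. We determine exactly the diagrams that allow such a replacement, by a criterion that can be checked in polynomial time. When each confounder has two children, the criterion says that the confounded component of the outcome is a tree. If the criterion holds, the sharp bounds solve a finite-dimensional program and can be computed exactly from piecewise polynomial densities. If it fails, there is a diagram with the same confounders in which no algorithm can tell whether the data identify an effect or leave it almost completely undetermined.

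## Introduction

Observational studies, and experiments with imperfect compliance, rarely determine the effect of a treatment. Unobserved confounders allow several causal models to explain the same data while predicting different responses to an intervention. A long-standing remedy is to report the range of these predictions (Robins 1989; Manski 1990). The endpoints of this range are the *sharp bounds*.

Computing them means optimizing over confounders of unknown form. Balke and Pearl (1997) solved this problem in the discrete instrumental variable (IV) model by replacing the confounder with a finite list of response types. The replacement was later extended to larger classes of diagrams (Evans 2018; Rosset, Gisin, and Wolfe 2018), and then to all counterfactual distributions in all diagrams (Zhang, Tian, and Bareinboim 2022). For discrete variables, every bounding problem is therefore a polynomial program, and its solution can be automated (Duarte et al. 2024).

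Many outcomes, however, are continuous. Zhang and Bareinboim (2021) showed that a finite confounder still suffices in the IV model, provided that the outcome keeps its own continuous noise. It is natural to expect that the two extensions can be combined, giving finite models and computable sharp bounds for a continuous outcome in any diagram. The absence of a finite representation is a recognized obstacle for continuous variables (Evans 2022). Existing general methods assume regular mechanisms (Tan, Blanchet, and Syrgkanis 2024), or discretize only those confounded components that contain no continuous variable (Saporta 2026).

This paper determines when the combination is possible. We make three contributions. (1) We introduce a graphical condition, *reducibility*, and prove that it is necessary and sufficient for finite confounders to represent all counterfactual distributions. (2) For reducible diagrams, we derive a finite-dimensional program for the sharp bounds and an exact algorithm for piecewise polynomial densities. (3) For every irreducible pattern of confounding, we construct a diagram in which the sharp bounds cannot be computed. This holds even when the data come from an explicitly given finite model. The construction is described in Appendix I, and the proofs are in Appendix II.

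## Preliminaries

Variables are written in capitals and their values in lower case. A *causal diagram* $G$ consists of a directed acyclic graph on $\boldsymbol V\cup\{Y\}$ and a set $H$ of nonempty sets of nodes, called *hyperedges*. The variables in $\boldsymbol V$ have finite domains. The outcome $Y$ takes values in $[0,1]$ and has no children. The set $H$ contains every singleton, and its other members are the *confounders*. A bidirected edge is a confounder with two elements. The *c-component* of $Y$ consists of the nodes joined to $Y$ by chains of overlapping confounders.

A *structural causal model* (SCM) on $G$ (Pearl 2000) has independent exogenous variables $U_e$, $e\in H$, with values in standard Borel spaces. Each node is a measurable function of its parents and of the $U_e$ whose hyperedges contain it. Singletons thus carry private noise. Once the exogenous variables are fixed, each node is a function of its parents alone, its *response function*. Two SCMs are *counterfactually equivalent* if their response functions have the same joint distribution. They then agree on all observational, interventional and counterfactual distributions.

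We write $Y_{\boldsymbol x}$ for the outcome under $do(\boldsymbol x)$, where $\boldsymbol X\subseteq\boldsymbol V$. Let $P$ be an observational distribution. Let $\boldsymbol C\subseteq\boldsymbol V$ be a possibly empty context, with $P(\boldsymbol c)>0$. The *identified set* of $E[Y_{\boldsymbol x}\mid\boldsymbol c]$ is the set of its values over all SCMs on $G$ that generate $P$. Its infimum $l$ and supremum $h$ are the sharp bounds.

An SCM is *canonical of order $d$* if every $U_e$ with $e\ne\{Y\}$ takes at most $d$ values. A canonical SCM is *rational* if these variables have rational probabilities and $Y$ has a piecewise polynomial density given each value of its parents and confounders. Throughout, piecewise polynomials have finitely many pieces, rational breakpoints and rational coefficients. A rational SCM has a finite description, from which its observational densities can be computed.

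## Canonical Models for a Continuous Outcome

One continuous outcome can already force a confounder to be continuous.

**Example 1.** Consider the triangle $A\leftrightarrow B\leftrightarrow Y\leftrightarrow A$ with a randomized binary treatment $X\to Y$. Let the confounders $\alpha,\beta,\gamma$ be uniform on $[0,1]$, and set
$$A=I_{\gamma<\beta},\qquad B=I_{\gamma<\alpha},\qquad Y_0=\alpha,\qquad Y_1=\beta .$$
Take any SCM on this diagram with the same observational distribution, and put $r=P(B=1\mid\alpha)$ and $r'=P(A=1\mid\beta)$. These variables are independent. The data imply $E[r\mid Y_0]=Y_0$ and $E[r'\mid Y_1]=Y_1$. By Jensen's inequality, $E|c-r'|\ge E|c-Y_1|=c^2-c+\frac12$ for $c\in[0,1]$. Hence
$$\tfrac13=P(A\ne B)\ge E|r-r'|\ge E[r^2]=\tfrac13+E[(r-Y_0)^2].$$
So $r=Y_0$ almost surely, and $\alpha$ has no atoms.

### Reducible Diagrams

Let $K\subseteq H$ contain $\{Y\}$. The *boundary* of a subfamily $F\subseteq K$ is the set of nodes that it shares with the rest of $K$:
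$$\partial F=\Big(\bigcup F\Big)\cap\Big(\bigcup (K\setminus F)\Big).$$

**Definition 1 (Reducibility).** A nonempty family $F\subseteq K\setminus\{\{Y\}\}$ is *removable* from $K$ if $\partial F$ is contained in every member of $F$ and in at least one member of $K\setminus F$. Such a member of $K\setminus F$ is a *host*. The diagram is *reducible* if a sequence of removals takes $H$ to $\{\{Y\}\}$.

**Theorem 1.** *For any causal diagram $G$, the following are equivalent.*

*(a) $G$ is reducible.*

*(b) For every choice of finite domains, there is an integer $d$ such that every SCM on $G$ is counterfactually equivalent to a canonical SCM of order $d$.*

*(c) For every choice of finite domains, every SCM on $G$ is counterfactually equivalent to one whose confounders take finitely many values.*

*In (b), $d$ is computable from $G$ and the domains.*

Thm. 1 shows that the existence of finite models depends only on the confounders and on the location of the outcome. Directed edges play no role. In the IV model, the proof yields the compliance type of Zhang and Bareinboim (2021) as the finite confounder. The criterion is also easy to apply.

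**Proposition 1.** *Reducibility can be decided in polynomial time, and the removals may be made in any order. If every confounder has two elements, then $G$ is reducible if and only if the bidirected edges in the c-component of $Y$ form a tree.*

Thus a bidirected cycle rules out finite models however far from $Y$ it lies within the c-component. With larger confounders, some cycles are harmless. For instance, $\{A,B,Y\}$, $\{B,C,Y\}$ and $\{A,C,Y\}$ can be removed together, with boundary $\{Y\}$.

**Comparison with Existing Methods.** Removing one hyperedge at a time is the classical test for acyclic hypergraphs (Beeri et al. 1983). The corresponding running intersection property underlies the finite models of Evans (2018). Our proof of sufficiency combines this form of elimination with the Carathéodory argument of Rosset, Gisin, and Wolfe (2018). That argument preserves only finitely many probabilities, so it cannot be applied to $Y$ directly. Def. 1 identifies the parts of the diagram to which it can be applied without losing any information about $Y$.

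## Sharp Bounds on Causal Effects

### A Finite-Dimensional Program

Let $G$ be reducible, with $d$ as in Thm. 1. A *skeleton* $\omega$ specifies the mechanisms of $\boldsymbol V$ and a distribution on $\{1,\dots,d\}$ for each $U_e$ with $e\ne\{Y\}$. Skeletons form a finite union of products of simplices. Let $R$ be the joint value of the parents and confounders of $Y$. For each value $s$ of $R$, put
$$a_{\boldsymbol v,s}=P_\omega(\boldsymbol V=\boldsymbol v,R=s),\qquad b_s=P_\omega(R_{\boldsymbol x}=s,\boldsymbol C=\boldsymbol c)/P(\boldsymbol c).$$
Call $s$ *active* if $P_\omega(R=s)>0$. Let $b_\circ$ be the sum of $b_s$ over the inactive values. All other sums over $s$ range over the active values.

Write $P(\boldsymbol v,dy)=p(\boldsymbol v,y)\lambda(dy)$ for a finite dominating measure $\lambda$. For a real vector $\nu=(\nu_s)$ and a real number $\eta$, define
$$\varphi_\omega(y;\nu,\eta)=\max\Big\{\sum_s(\nu_s+\eta b_sy)k_s\;:\;k\ge0,\ \sum_s a_{\boldsymbol v,s}k_s=p(\boldsymbol v,y)\ \ \forall\boldsymbol v\Big\}.\tag{1}$$
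Let $\Omega$ be the set of skeletons for which this linear program is feasible at $\lambda$-almost every $y$. For $\omega\in\Omega$, let
$$\Psi_\omega(\nu,\eta)=\int\varphi_\omega(y;\nu,\eta)\,\lambda(dy)-\sum_s\nu_s+b_\circ\max(\eta,0).$$

**Theorem 2.** *Let $G$ be reducible. A number $z$ belongs to the identified set of $E[Y_{\boldsymbol x}\mid\boldsymbol c]$ if and only if some $\omega\in\Omega$ satisfies $\eta z\le\Psi_\omega(\nu,\eta)$ for all $\nu,\eta$. The sharp bounds are*
$$l=-\sup_{\omega\in\Omega}\inf_\nu\Psi_\omega(\nu,-1),\qquad h=\sup_{\omega\in\Omega}\inf_\nu\Psi_\omega(\nu,1).\tag{2}$$
*If $P$ has piecewise polynomial densities, the identified set is a finite union of intervals, possibly degenerate, with algebraic endpoints. An algorithm computes it exactly.*

Eq. (2) holds for every distribution of the outcome and requires no smoothness of the mechanisms.

**Comparison with Existing Methods.** The linear program of Zhang and Bareinboim (2021, Eq. 7) uses only $P(x\mid z)$ and $E[Y\mid x,z]$. Its bounds are valid, but they need not be sharp for the full distribution.

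For example, let half of a population be compliers and half defiers. Let $Y_0$ be uniform in both groups. Let $Y_1$ be uniform on $[\frac14,\frac34]$ for compliers, and uniform on the rest of $[0,1]$ for defiers. All the conditional probabilities and means equal $\frac12$, and the program returns $E[Y_1]\in[\frac14,\frac34]$. However, the treated outcomes under $Z=0$ and $Z=1$ have disjoint supports. This excludes always-takers, and hence never-takers, so $E[Y_1]=\frac12$ is identified.

Kitagawa (2021) characterized such information in the IV model with binary instrument and treatment. Eq. (1) retains it in every reducible diagram.

### Irreducible Settings

When finite models fail, one might hope to reach the sharp bounds by some other method. The next result rules out any general method.

**Theorem 3.** *Let $G$ be irreducible. There is a diagram $G^*$ with the same confounders, with a treatment $X$ and a binary non-descendant $S$ of $X$, that has the following property. For any rational $\delta\in(0,\frac12)$, no algorithm can take a rational SCM on $G^*$ and a value $x$, and distinguish these two cases for its observational distribution:*

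*(i) the identified set of $E[Y_x\mid S=1]$ is a single point in $[0,\delta]$, and $E[Y_x]$ is identified;*

*(ii) this set consists of a point in $[0,\delta]$ and a point in $[1-\delta,1]$, and $E[Y_x]$ is not identified.*

*This holds even if one of the two cases is promised. If all confounders are bidirected edges and $Y$ lies on a triangle of them, one may take $S\equiv1$.*

The diagram $G^*$ is fixed, while the finite domains are part of the input. Thm. 3 implies that the sharp upper bound on the conditional effect cannot be approximated within any additive error smaller than $\frac12$. The input is always compatible with the diagram. What cannot be decided is whether a model with infinite confounders explains the same data and predicts the opposite effect.

The proof encodes the problem of tiling the plane. The discrete part of the data imposes the matching rules of a tile set. It also forces the existence of an unobserved constant $\theta=\pm1$ that determines the effect. A few polynomial densities of $Y$ force every model with $\theta=-1$ to contain an infinite grid, which must then be tiled. Conversely, given a tiling, we adjust a model with $\theta=-1$ until it matches a rational model exactly.

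Table 1 summarizes the three theorems.

| Confounders | Finite canonical models | Sharp bounds from piecewise polynomial densities |
|---|---|---|
| Reducible | Exist in every diagram | Exactly computable in every diagram |
| Irreducible | Fail in every diagram, for suitable domains | Not approximable in some diagram |

Table 1: Results for diagrams with a given set of confounders and one continuous outcome.

## Conclusions

We characterized the causal diagrams in which a continuous outcome can be modeled with finite confounders. The same criterion separates the confounding patterns for which sharp bounds are always computable from those for which they are not.

The results have limits. The order $d$ can be very large, so Thm. 2 gives computability without efficiency. The hard instances use structural zeros and a particular choice of directed edges, and other diagrams with the same confounders can be easy. We leave open a classification of individual queries, and whether Thm. 3 holds with fixed domains or strictly positive densities.

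## References

Aumann, R. J. 1965. Integrals of set-valued functions. *Journal of Mathematical Analysis and Applications* 12(1): 1–12.

Balke, A.; and Pearl, J. 1997. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92(439): 1171–1176.

Basu, S.; Pollack, R.; and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*. Springer.

Beeri, C.; Fagin, R.; Maier, D.; and Yannakakis, M. 1983. On the desirability of acyclic database schemes. *Journal of the ACM* 30(3): 479–513.

Ben-Or, M.; Goldwasser, S.; Kilian, J.; and Wigderson, A. 1988. Multi-prover interactive proofs: How to remove intractability assumptions. In *Proceedings of STOC*, 113–131.

Berger, R. 1966. The undecidability of the domino problem. *Memoirs of the American Mathematical Society* 66.

Duarte, G.; Finkelstein, N.; Knox, D.; Mummolo, J.; and Shpitser, I. 2024. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association* 119(547): 1778–1793.

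Evans, R. J. 2018. Margins of discrete Bayesian networks. *The Annals of Statistics* 46(6A): 2623–2656.

Evans, R. J. 2022. Latent-free equivalent mDAGs. arXiv:2209.06534.

Fritz, T. 2012. Beyond Bell's theorem: Correlation scenarios. *New Journal of Physics* 14: 103001.

Kahr, A. S.; Moore, E. F.; and Wang, H. 1962. Entscheidungsproblem reduced to the ∀∃∀ case. *Proceedings of the National Academy of Sciences* 48(3): 365–377.

Kitagawa, T. 2021. The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225(2): 231–253.

Manski, C. 1990. Nonparametric bounds on treatment effects. *American Economic Review* 80: 319–323.

Pearl, J. 2000. *Causality: Models, Reasoning, and Inference*. Cambridge University Press.

Robins, J. 1989. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 113–159.

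Rosset, D.; Gisin, N.; and Wolfe, E. 2018. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18: 910–926.

Saporta, J. 2026. Credible bounds for causal quantities with continuous outcomes. arXiv:2609.14950.

Tan, J.; Blanchet, J.; and Syrgkanis, V. 2024. Consistency of neural causal partial identification. In *Advances in Neural Information Processing Systems*.

Zhang, J.; and Bareinboim, E. 2021. Bounding causal effects on continuous outcome. In *Proceedings of the 35th AAAI Conference on Artificial Intelligence*.

Zhang, J.; Tian, J.; and Bareinboim, E. 2022. Partial counterfactual identification from observational and experimental data. In *Proceedings of the 39th International Conference on Machine Learning*.

## Appendix I. Construction Details

We question three groups of variables separately, as in a multi-prover proof (Ben-Or et al. 1988). Using perfect agreement to rule out dependence on a confounder follows Fritz (2012). Checking a tiling through three indices goes back to Kahr, Moore, and Wang (1962).

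**Frames.** Two members of a family of hyperedges are *linked through* a set of nodes if they are joined by a sequence in the family whose consecutive members share a node of that set. A family *covers* a set if its union contains the set.

**Definition 2 (Frame).** Let $K\subseteq H$ contain $\{Y\}$. A *frame* in $K$ consists of three *teams* $\mathcal A,\mathcal B,\mathcal C\subseteq\bigcup K$, a set of *switches* $\mathcal W\subseteq\bigcup K$, and a partition of $K$ into classes $K_\alpha,K_\beta,K_\gamma$, subject to four conditions.

- **(F1)** Each team has a *leader* that belongs to no other team. We have $Y\notin\mathcal A\cup\mathcal B\cup\mathcal W$, and either $Y\notin\mathcal C$ or $\mathcal C=\{Y\}$. No switch belongs to a team.
- **(F2)** No member of $K_\alpha$ contains $\mathcal A$. No member of $K_\beta$ contains $\mathcal B$. No member of $K_\gamma$ contains $\mathcal C$, and none contains $Y$.
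- **(F3)** For each switch, all hyperedges containing it lie in one class.
- **(F4)** Each of $\mathcal B\cup\mathcal C$, $\mathcal A\cup\mathcal C$, $\mathcal A\cup\mathcal B$ and $\mathcal C\cup\{Y\}$ is covered by a *channel*, meaning a subfamily of $K$ whose members are all linked through $\mathcal W$.

**The Diagram $G^*$.** Fix a frame in $H$, with switches $W_1,\dots,W_m$. Keep the nodes and hyperedges of $G$, and delete its directed edges. Add six unconfounded variables $S,Q,Q_A,Q_B,Q_C,Q_Y$ and the following edges:

- $W_1\to\dots\to W_m\to S\to Q$, and $Q\to Q_A,Q_B,Q_C$;
- from $Q_A$, $Q_B$ and $Q_C$ to every node of $\mathcal A$, $\mathcal B$ and $\mathcal C\setminus\{Y\}$, respectively;
- from $Q_C$ and the leaders of $\mathcal A$ and $\mathcal B$ to $Q_Y$, and $Q_Y\to Y$.

**Questions and Answers.** A *tile set* is a finite set $\mathcal T$ with two relations, stating which tile may be placed to the right of, or above, another. A *tiling* is a map $g:\mathbb Z^2\to\mathcal T$ that respects both relations.

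Given $\mathcal T$ and $\delta$, take a finite alphabet $\Sigma\supseteq\mathcal T\cup\{-3,\dots,3\}$ with $|\Sigma|\ge2/\delta$. Each team member other than $Y$ reports one symbol of $\Sigma$ for each of its teams. The switches and $S$ are binary. The nodes of $\boldsymbol V$ that are neither team members nor switches are constant.

Divide $[0,1]$ into equal cells indexed by $\Sigma$. The *label* of $Y$ is the index of its cell, and its *position* $T\in[0,1]$ is its relative location within the cell. If $\mathcal C=\{Y\}$, the label serves as the report of $Y$. We write $A,B,C$ for the answers, that is, the reports of the three leaders.

The variables $Q_A,Q_B,Q_C$ range over the questions in Table 2, and $Q$ ranges over triples of questions. The treatment is $X=Q_B$, with $x=\mathrm{sign}_1$.

| Question | Team $\mathcal A$ | Team $\mathcal B$ | Team $\mathcal C$ |
|---|---|---|---|
| diff | $[k-j]$ | $[k-i]$ | $[j-i]$ |
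| $\mathrm{ge}_r$, $r=\pm1$ | $I_{k\ge j+r}$ | $I_{k\ge i+r}$ | |
| tile | $g(j,k)$ | $g(i,k)$ | $g(i,j)$ |
| $\mathrm{sign}_\ell$, $\ell=0,1$ | $\theta^\ell\varepsilon$ | $\theta^\ell\varepsilon$ | $\theta^\ell\rho$ |
| mask | | $\rho\varepsilon$ | |
| $\mathrm{sel}_o$, $o\in\{*,0,1\}$ | | | $I_{i=j=\tau_o}$ |
| $a\in\Sigma$ | $a$ | $a$ | |
| idle, vote | | | $0$ |

Table 2: Questions and intended answers. Here $i,j,k,\tau_o$ are indices, $\theta,\varepsilon,\rho$ are signs, and $[n]$ is $n$ clipped to $[-3,3]$. A blank entry means that the team is not asked the question.

The variable $Q_Y$ is meant to copy $Q_C$ unless $Q_C=\text{vote}$. In that case it should be *low* if $A=B$ and *high* otherwise. The outcome should lie in the first cell when $Q_Y$ is low, and in the last cell when $Q_Y$ is high.

**Tests.** A *test* is one of the following triples of questions. In every test, answers to questions other than vote must lie in the range indicated by Table 2. The further *rules* are listed below.

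- **(T1)** $(q,q',\text{diff})$, where $q,q'\in\{\text{diff},\mathrm{ge}_{-1},\mathrm{ge}_1\}$. The three answers must be the intended ones for some integers $i,j,k$.
- **(T2)** $(\text{tile},\text{tile},\text{diff})$: if $C=0$ then $A=B$, and if $C=1$ then $A$ may be placed to the right of $B$. Also $(\text{diff},\text{tile},\text{tile})$: if $A=0$ then $B=C$, and if $A=1$ then $B$ may be placed above $C$.
- **(T3)** $(\mathrm{sign}_\ell,\mathrm{sign}_\ell,\text{vote})$, with rule $A=B$. Also $(\mathrm{sign}_\ell,\text{mask},\mathrm{sign}_\ell)$, with rule $ABC=1$.
- **(T4)** $(\mathrm{ge}_r,\mathrm{ge}_r,\mathrm{sel}_*)$: if $C=1$ then $A=B$. Also $(\mathrm{sign}_\ell,\mathrm{ge}_1,\mathrm{sel}_\ell)$, with no further rule.
- **(T5)** $(a,b,q)$, for all $a,b\in\Sigma$ and all questions $q$ of $\mathcal C$, with rules $A=a$ and $B=b$.

**Definition 3 (Admissibility).** An observational distribution on $G^*$ is *admissible* if the following hold.

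- **(A1)** Almost surely, $W_1\ge\dots\ge W_m=S$ (with $S=1$ if $m=0$), $(Q_A,Q_B,Q_C)=Q$, all members of a team report the same answer, and $Q_Y$ and $Y$ behave as prescribed above. When $S=0$, we have $Q=(0,0,\text{idle})$.
- **(A2)** $P(S=1)>0$. Given $S=1$, the support of $Q$ is the set of tests, all rules hold almost surely, and $(\mathrm{sign}_0,\mathrm{sign}_0,\text{vote})$ has probability at least $1-\delta/2$.
- **(A3)** For some $t_0>0$, given $S=1$ and the indicated test, the events below have the indicated joint densities with $T$ on $(0,t_0)$.

| Test | Event | Density |
|---|---|---|
| $(\mathrm{ge}_r,\mathrm{ge}_r,\mathrm{sel}_*)$ | $C=1$ | $t$ |
| $(\mathrm{ge}_{-1},\mathrm{ge}_{-1},\mathrm{sel}_*)$ | $B=C=1$ | $t^2$ |
| $(\mathrm{ge}_1,\mathrm{ge}_1,\mathrm{sel}_*)$ | $B=C=1$ | $t^4$ |
| $(\mathrm{sign}_\ell,\mathrm{ge}_1,\mathrm{sel}_\ell)$ | $A=1,\ B=C=1$ | $t^{18}$ |
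| $(\mathrm{sign}_\ell,\mathrm{ge}_1,\mathrm{sel}_\ell)$ | $A=-1,\ B=C=1$ | $t^{19}$ |

Admissibility is decidable for a rational SCM, since it requires only comparisons of rational numbers and of polynomials.

## Appendix II. Proofs

We use three classical results.

- *Carathéodory's theorem:* the mean of a random probability vector with $D$ coordinates is a convex combination of at most $D$ of its values (see Rosset, Gisin, and Wolfe 2018, App. A).
- *Effective real algebraic geometry:* quantifier elimination and cylindrical algebraic decomposition are computable for semialgebraic sets defined over $\mathbb Q$ (Basu, Pollack, and Roy 2006).
- *Berger's theorem:* it is undecidable whether a tile set has a tiling (Berger 1966).

By compactness, a tiling exists if and only if every finite square can be tiled.

### Proof of Theorem 1, Sufficiency

We prove (a)⇒(b); the implication (b)⇒(c) is immediate. Follow a sequence of removals. We maintain an equivalent SCM in which every hyperedge removed so far carries a finite variable of computably bounded size.

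Let $F$ be the next family removed, with host $e$, and write $U_F=(U_f)_{f\in F}$. A node of $\bigcup F\setminus\partial F$ is not $Y$, because $\{Y\}$ is never removed. It depends only on $U_F$, its discrete parents, and the finite variables already removed. Thus $U_F$ determines a finite table of responses for each such node. Let $Z(U_F)$ list these tables. It has at most $D$ possible values, where $D$ is computable.

For $f\in F$, the distribution of $Z$ is the mean of its conditional distribution given $U_f$. By Carathéodory's theorem, we may replace $U_f$ by an independent variable with at most $D$ values without changing the distribution of $Z$. Doing this for each $f$ in turn gives independent finite variables $U'_F$ such that $Z(U'_F)$ is distributed as $Z(U_F)$.

For each value $z$ of positive probability, independently draw $\xi_z$ from the original conditional distribution of $U_F$ given $Z=z$. Append $(\xi_z)_z$ to the host variable $U_e$, and put
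$$\widetilde U_F=\xi_{Z(U'_F)}.$$
This vector is distributed as $U_F$ and is independent of the original variables outside $F$. It also satisfies $Z(\widetilde U_F)=Z(U'_F)$ almost surely.

Every node of $\partial F$ belongs to $e$ and to all members of $F$, so it can compute $\widetilde U_F$. Let these nodes use $\widetilde U_F$ in place of $U_F$, and let the other nodes of $\bigcup F$ use $U'_F$. All response functions then equal those of the previous model evaluated at $\widetilde U_F$, so the models are equivalent. After the last removal, only $U_{\{Y\}}$ remains unrestricted. ∎

### Proof of Theorem 2

By the implication just proved, we may restrict attention to canonical SCMs of order $d$. Fix a skeleton $\omega$. Using its private noise, $Y$ can have an arbitrary distribution at each value $s$ of $R$. Inactive values do not affect the data, and together they contribute an arbitrary amount in $[0,b_\circ]$ to the effect.

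The model generates $P$ exactly when the distributions at active values have $\lambda$-densities $k_s(y)$ that integrate to one and satisfy the constraints of Eq. (1) almost everywhere. In particular, this requires $\omega\in\Omega$.

For $\omega\in\Omega$, drop the normalization and consider the set $\mathcal Z$ of all vectors
$$\Big(\Big(\int k_s\,d\lambda\Big)_s,\ \sum_s b_s\int y\,k_s\,d\lambda+u\Big),\qquad u\in[0,b_\circ].$$
We use the standard argument for integrals of set-valued maps (Aumann 1965). Each active $s$ has some $a_{\boldsymbol v,s}>0$, so $0\le k_s\le p(\boldsymbol v,\cdot)/a_{\boldsymbol v,s}$. The feasible functions therefore form a closed, convex, integrably bounded subset of $L^1$, which is weakly compact. Hence $\mathcal Z$ is compact and convex.

Choosing the first optimal basic solution of Eq. (1) at each $y$ is a measurable operation. So the support function of $\mathcal Z$ is $\Psi_\omega(\nu,\eta)+\sum_s\nu_s$. The value $z$ is attained with skeleton $\omega$ exactly when $(\mathbf 1,z)\in\mathcal Z$, and the separation theorem gives the first claim. By the minimax theorem,
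$$\inf_\nu\Psi_\omega(\nu,\eta)=\max_{(m,z)\in\mathcal Z}\inf_\nu\{\eta z+\nu\cdot(m-\mathbf 1)\}=\max\{\eta z:(\mathbf 1,z)\in\mathcal Z\},$$
where an empty maximum is $-\infty$. This proves Eq. (2).

Now let $\lambda$ be Lebesgue measure and let $p$ be piecewise polynomial. Fix one of the finitely many choices of mechanisms and active values. By Cramer's rule, on each piece of $p$, a basic solution is a polynomial in $y$ whose coefficients are rational functions of the exogenous probabilities. The condition that a given basis is the first feasible optimal one is semialgebraic in $(\omega,\nu,\eta,y)$.

Compute a cylindrical decomposition adapted to these conditions and to the breakpoints, with $y$ as the last coordinate. Over each parameter cell, finitely many semialgebraic functions divide $[0,1]$ into intervals on which $\varphi_\omega$ is a known polynomial in $y$. Integrating these polynomials shows that $\Psi$ is semialgebraic, with a computable description. The set $\Omega$ is semialgebraic as well. Quantifier elimination, applied to the first claim, now computes the identified set as a semialgebraic subset of $\mathbb R$. ∎

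### Proofs of Theorem 3 and Theorem 1, Necessity

We need three lemmas. The first finds a frame, the second analyzes all models of an admissible distribution, and the third constructs such models.

**Lemma 1.** *Suppose that a sequence of removals takes $H$ to a family $K\ne\{\{Y\}\}$ with no removable subfamily. Then $H$ has a frame.*

*Proof.* It suffices to find a frame in $K$. Indeed, a removal can be undone by placing the removed hyperedges in the class of their host. Each of them meets the remaining nodes only within the host, so (F2) and (F3) persist. The other conditions are unaffected.

Call a nonempty $F\subseteq K\setminus\{\{Y\}\}$ a *branch* if there is a sequence $e_0=\{Y\},e_1,\dots,e_n$ in $K\setminus F$ such that $\partial F\subseteq e_n$ and consecutive members share a node outside $\bigcup F$. The family $K\setminus\{\{Y\}\}$ is a branch, with $n=0$. Choose a minimal branch $F$ and put $D=\partial F$. Since $F$ is not removable, $D\neq\emptyset$. If $Y\in\bigcup F$, then necessarily $n=0$ and $D=\{Y\}$.

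Let $E$ be the part of the sequence that starts at its last member containing $Y$. It covers $D\cup\{Y\}$. Its members are linked through a set $\mathcal W_0$ of nodes that lie outside $\bigcup F$ and differ from $Y$.

Define
$$N=\{f\in F:D\subseteq f\},\qquad J=\bigcup F\setminus\Big(D\cup\bigcup N\Big).$$
Again because $F$ is not removable, $N\ne F$. Let $F'$ be a class of $F\setminus N$ under linkage through $J$, and let $J'=J\cap\bigcup F'$. Every hyperedge that contains a node of $J'$ belongs to $F'$. Hence $\partial F'\subseteq D\cup\bigcup N$.

**Case 1: $F'$ does not cover $D$.** Then $F'\ne F$. Also $N\ne\emptyset$, since otherwise $\partial F'\subseteq D$ and $F'$ would be a smaller branch. Thus $\partial F'\subseteq\bigcup N$.

No $f\in N$ contains $\partial F'$. Otherwise we could append $f$ to $e_0,\dots,e_n$, linking it through a node of $D\setminus\bigcup F'$, and $F'$ would again be a smaller branch.

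Choose a minimal $L\subseteq\partial F'$ that is contained in no member of $N$. Then $|L|\ge2$. Minimality gives $L\cap D=\emptyset$, because every member of $N$ contains $D$. Pick distinct $v_1,v_2\in L$, and set
$$\mathcal A=L\setminus\{v_2\},\quad \mathcal B=L\setminus\{v_1\},\quad \mathcal C=D,\quad \mathcal W=\mathcal W_0\cup J'.$$
Let $K_\gamma=F\setminus N$, let $K_\beta=\{f\in N:\mathcal A\subseteq f\}$, and let $K_\alpha$ contain the rest.

Condition (F1) holds with leaders $v_1$, $v_2$ and any node of $D$. For (F2), hyperedges outside $F$ miss $L$, no member of $N$ contains $\mathcal A\cup\mathcal B=L$, and no member of $F\setminus N$ contains $D$. The last fact also excludes $Y$ from $K_\gamma$, since $Y\in\bigcup F$ implies $D=\{Y\}$.

For (F3), nodes of $\mathcal W_0$ lie only in members of $K_\alpha$, and nodes of $J'$ only in members of $K_\gamma$. For (F4), minimality of $L$ provides members of $N$ that contain $\mathcal B\cup\mathcal C$ and $\mathcal A\cup\mathcal C$. The other two channels are $F'$ and $E$.

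**Case 2: $F'$ covers $D$.** No member of $F'$ contains $D$, so $|D|\ge2$ and $Y\notin\bigcup F$. For $\mathcal W_1\subseteq J'$, call the classes of $F'$ under linkage through $\mathcal W_1$ *clusters*. Choose $\mathcal W_1$ maximal such that no cluster covers $D$. The empty set has this property and $J'$ does not, so there is a node $c\in J'\setminus\mathcal W_1$.

Adding $c$ to $\mathcal W_1$ merges exactly the clusters that cover $c$. By maximality, these clusters together cover $D$. Choose a minimal $L\subseteq D$ that is covered by no single one of them. Then $|L|\ge2$. Pick distinct $v_1,v_2\in L$, and set
$$\mathcal A=\{c\},\quad \mathcal B=L\setminus\{v_1\},\quad \mathcal C=L\setminus\{v_2\},\quad \mathcal W=\mathcal W_0\cup\mathcal W_1.$$
Among the clusters that cover $c$, put those that cover $\mathcal C$ in $K_\beta$ and the others in $K_\gamma$. Let $K_\alpha$ contain all remaining hyperedges.

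Condition (F1) holds with leaders $c,v_2,v_1$. For (F2), the members of $K_\alpha$ miss $c$, no cluster in $K_\beta$ covers $L$, and no cluster in $K_\gamma$ covers $\mathcal C$ or $Y$. For (F3), nodes of $\mathcal W_0$ lie only in members of $K_\alpha$, and each node of $\mathcal W_1$ meets just one cluster. For (F4), $E$ covers both $\mathcal B\cup\mathcal C$ and $\mathcal C\cup\{Y\}$. Minimality of $L$ provides clusters that cover $\mathcal A\cup\mathcal C$ and $\mathcal A\cup\mathcal B$. ∎

From now on, fix a frame in $H$, with classes $H_\alpha,H_\beta,H_\gamma$, and its diagram $G^*$.

**Lemma 2.** *Every SCM on $G^*$ with an admissible distribution $P$ determines a sign $\theta$ with the following properties.*

*(a) The effect $E[Y_x\mid S=1]$ depends only on $P$ and $\theta$. It is at most $\delta$ if $\theta=1$, and at least $1-\delta$ if $\theta=-1$. On the event $S=0$, we have $Y_x=Y$ almost surely.*

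*(b) If $\theta=-1$, then $\mathcal T$ has a tiling, and the SCM is not canonical of any order.*

*Proof.* **Step 1: Three independent sources.** Let $\alpha,\beta,\gamma$ collect the exogenous variables of the three classes. Up to a null set, $S=1$ is the event that $W_1=1$ and every later switch responds to $1$ with $1$. By (F3), this is the intersection of an event about $\alpha$, an event about $\beta$ and an event about $\gamma$. We condition on it. The variables $\alpha,\beta,\gamma,Q$ are then mutually independent.

Let $A_q$ be the response of the leader of $\mathcal A$ to the question $q$. In any test that asks $q$, it agrees almost surely with the report of every member of $\mathcal A$. Hence, for each member, $A_q$ is almost surely a function of that member's exogenous variables.

A bounded function of independent variables that is measurable with respect to each of two subfamilies is almost surely measurable with respect to their intersection. To see this, take its conditional expectation given one of the subfamilies. By (F2), we may therefore write $A_q=A_q(\beta,\gamma)$. In the same way, $B_q=B_q(\alpha,\gamma)$ and $C_q=C_q(\alpha,\beta)$, where we ignore the answer of $\mathcal C$ to vote. Every response of $Y$ is also a function of $(\alpha,\beta)$. All rules hold at almost every $(\alpha,\beta,\gamma)$.

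**Step 2: The sign.** The first rule of (T3) shows that $A_{\mathrm{sign}_\ell}=B_{\mathrm{sign}_\ell}$ is a function $\varepsilon_\ell(\gamma)$. Multiplying the second rule for $\ell=0$ and $\ell=1$ gives
$$\varepsilon_0\varepsilon_1=C_{\mathrm{sign}_0}C_{\mathrm{sign}_1}.$$
The two sides are independent, so they equal a constant $\theta$.

By (T5), every configuration of the parents of $Q_Y$ has positive probability. Since $Q_Y$ is unconfounded, it follows its prescription under interventions as well. Under $do(Q_B=\mathrm{sign}_1)$, we therefore have $Y_x=Y$ whenever $Q_C\ne\text{vote}$. This includes the event $S=0$.

The remaining tests are $(\mathrm{sign}_\ell,\mathrm{sign}_\ell,\text{vote})$ and $(a,b,\text{vote})$. Under the intervention, $Q_Y$ is low in these tests exactly when $\varepsilon_\ell=\varepsilon_1$ or $a=\varepsilon_1$, respectively. The probabilities of these events are determined by $\theta$ and the distribution of $\varepsilon_1$, which is observed in (T3). The responses of $Y$ to low and high are independent of $\gamma$, and their distributions are observed in (T5). So $P$ and $\theta$ determine the effect.

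In the test $(\mathrm{sign}_0,\mathrm{sign}_0,\text{vote})$, we have $Y_x\le\delta/2$ if $\theta=1$, and $Y_x\ge1-\delta/2$ if $\theta=-1$. This test has probability at least $1-\delta/2$, which proves (a).

**Step 3: Threshold sets.** Assume from now on that $\theta=-1$. Let $\mu$ be the distribution of $\gamma$. All set relations below are modulo $\mu$-null sets. Write $a,b,d$ for the responses of $\mathcal A,\mathcal B,\mathcal C$ to diff, and define
$$\Gamma_r(\alpha)=\{\gamma:B_{\mathrm{ge}_r}(\alpha,\gamma)=1\},\qquad \Gamma_r(\beta)=\{\gamma:A_{\mathrm{ge}_r}(\beta,\gamma)=1\}.$$

Call a collection of values $\alpha_m,\beta_n$ *generic* if, for all $m,n$, the rules hold at $(\alpha_m,\beta_n,\cdot)$, $(\alpha_m,\cdot,\cdot)$ and $(\cdot,\beta_n,\cdot)$ for almost all values of the free arguments. By Fubini's theorem, almost every pair $(\alpha,\beta)$ can be added to a finite generic collection.

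For a generic pair, with $d=d(\alpha,\beta)$ and $r,r'\in\{\pm1\}$, the rules of (T1) give
$$d+r'\ge r\ \Rightarrow\ \Gamma_{r'}(\beta)\subseteq\Gamma_r(\alpha),\qquad d+r'\le r\ \Rightarrow\ \Gamma_r(\alpha)\subseteq\Gamma_{r'}(\beta),\tag{3}$$
$$|d|\le1\ \Rightarrow\ \Gamma_r(\alpha)=\{a(\beta,\cdot)\ge r-d\},\quad\Gamma_r(\beta)=\{b(\alpha,\cdot)\ge r+d\}.\tag{4}$$
Clipping has no effect here, since every comparison is with an integer in $[-2,2]$.

Call a pair $p=(\alpha,\beta)$ *selected* if $C_{\mathrm{sel}_*}(p)=1$. For a generic selected pair, (T4) gives $\Gamma_r(\alpha)=\Gamma_r(\beta)$. Denote this set by $\Gamma_r(p)$ and its measure by $m_r(p)$.

*Claim 1. If $0<s<s_0:=\min(t_0/2,1/8)$, the selected pairs with $m_{-1}>s>m_1$ have positive probability.*

Otherwise $m_{-1}\le s+m_1/s$ at almost every selected pair. Integrate this inequality over the selected pairs whose position $T$, in response to $\mathrm{sel}_*$, lies in a given subinterval of $(0,t_0)$. Since $\gamma$ is independent of the pair, (A3) gives $t^2\le st+t^4/s$ throughout $(0,t_0)$. At $t=2s$ this implies $s\ge1/8$, a contradiction.

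*Claim 2. A generic selected pair with $m_{-1}>0$ has $m_1>0$.*

Suppose that $p=(\alpha,\beta)$ is a counterexample. For almost every $\alpha'$, Eqs. (3) and (4) give the following.

- If $d(\alpha',\beta)\le0$, then $\Gamma_1(\alpha')$ is null.
- If $d(\alpha',\beta)=1$, then $\Gamma_1(\alpha')$ equals the fixed set $\{a(\beta,\cdot)\ge0\}$ and lies within $\Gamma_{-1}(p)$.
- If $d(\alpha',\beta)\ge2$, then $\Gamma_1(\alpha')$ contains $\Gamma_{-1}(p)$.

So there is one set $\Lambda$ of positive measure that is contained in every non-null $\Gamma_1(\alpha')$. Since $\varepsilon_1=-\varepsilon_0$, some $\ell$ has $\eta:=\mu(\Lambda\cap\{\varepsilon_\ell=-1\})>0$. Thus, for almost every $\alpha'$,
$$\mu\big(\Gamma_1(\alpha')\cap\{\varepsilon_\ell=-1\}\big)\ge\eta\,\mu\big(\Gamma_1(\alpha')\cap\{\varepsilon_\ell=1\}\big).$$
Integrate as before, now using $\mathrm{sel}_\ell$. By (A3), $t^{19}\ge\eta t^{18}$ throughout $(0,t_0)$. This fails for small $t$, which proves the claim.

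**Step 4: An infinite grid.** By the two claims, there is a generic selected pair $p_1$ with $m_{-1}(p_1)>m_1(p_1)$ and $0<m_1(p_1)<s_0$. Apply the claims repeatedly with $s=m_1(p_n)$. This gives a generic sequence of selected pairs $p_n=(\alpha_n,\beta_n)$ such that
$$m_{-1}(p_{n+1})>m_1(p_n)>m_1(p_{n+1})>0.\tag{5}$$
In particular, $\mu$ takes infinitely many values. As $\{Y\}\notin H_\gamma$, the SCM is not canonical.

By Eq. (3), $d(\alpha_n,\beta_{n+1})\ge2$ would contradict the first inequality of Eq. (5), and $d(\alpha_n,\beta_{n+1})\le0$ would contradict the second. The same argument excludes $d(\alpha_{n+1},\beta_n)\le-2$ and $d(\alpha_{n+1},\beta_n)\ge0$. Hence
$$d(\alpha_n,\beta_{n+1})=1,\qquad d(\alpha_{n+1},\beta_n)=-1.$$

Since $m_{-1}(p_n)>m_1(p_n)$, Eq. (3) also gives $|d(\alpha_n,\beta_n)|\le1$. By Eq. (4), the value $1$ would imply $\Gamma_1(\beta_n)=\{b(\alpha_n,\cdot)\ge2\}=\Gamma_1(\beta_{n+1})$. The value $-1$ would imply $\Gamma_1(\alpha_n)=\{a(\beta_n,\cdot)\ge2\}=\Gamma_1(\alpha_{n+1})$. Both contradict Eq. (5), so $d(\alpha_n,\beta_n)=0$.

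Eq. (4) now yields
$$\Gamma_1(p_n)\setminus\Gamma_1(p_{n+1})=\{a(\beta_n,\cdot)=1\}=\{a(\beta_{n+1},\cdot)=0\},$$
and this set has positive measure. Choose $\gamma_n$ in it, avoiding the countably many exceptional null sets. All rules then hold at every triple of chosen values. Define $g(m,n)=B_{\text{tile}}(\alpha_m,\gamma_n)$.

By the first test of (T2), $A_{\text{tile}}(\beta_{m+1},\gamma_n)$ equals $g(m+1,n)$ and may be placed to the right of $g(m,n)$. By the second test, $C_{\text{tile}}(\alpha_m,\beta_{n+1})$ equals $g(m,n)$, and $g(m,n+1)$ may be placed above it. Thus $g$ tiles a quadrant, and $\mathcal T$ has a tiling. ∎

**Lemma 3.** *If $\mathcal T$ has a tiling, then some admissible distribution is generated both by a rational SCM with $\theta=1$ and by an SCM with $\theta=-1$.*

*Proof.* Fix a tiling $g$. Both models give the answers of Table 2, using independent variables
$$\alpha=(i,\rho),\qquad\beta=j,\qquad\gamma=(k,\varepsilon),\qquad\tau=(\tau_*,\tau_0,\tau_1).$$
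Here $i,j\in\{0,1,\dots\}\cup\{\infty\}$ and $k\in\{1,2,\dots\}$. The sign $\rho$ is uniform and independent of $i$. The index $\infty$ is read as a sufficiently large integer in diff and ge, with $\infty-\infty=0$, and as $0$ in the arguments of $g$. All rules then hold.

We call the model with $\theta=1$ *finite* and the other *infinite*. We first choose their distributions, and then realize them on $G^*$.

**Step 1: Matching (T1) and (T2).** Let $\mathcal E$ be the affine Banach space of triples of absolutely summable real sequences, each with sum one, indexed by the possible values of $i$, $j$ and $k$. The probabilities of all answer triples in (T1) and (T2) define a continuous polynomial map $\Phi$ from $\mathcal E$ to a Euclidean space. Let $r$ be the maximum rank of its derivative. Let $\mathcal E_N$ consist of the triples supported on indices at most $N$ and on $\infty$.

A nonzero $r\times r$ minor of the derivative stays nonzero when its base point and its $r$ directions are approximated by finitely supported ones. So, for some $N\ge2$, there is such a minor, with directions along $\mathcal E_N$, that is a nonzero polynomial on $\mathcal E_N$. Choose $w^\circ\in\mathcal E_N$ at which it does not vanish, with all coordinates allowed in $\mathcal E_N$ positive.

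Let $\Phi_1$ consist of the $r$ components in the minor, and let $\Delta$ be the span of its $r$ directions. Let $\Pi$ be a continuous projection with kernel $\Delta$. By the inverse function theorem,
$$w\mapsto\big(\Phi_1(w),\ \Pi(w-w^\circ)\big)$$
maps a neighborhood of $w^\circ$ diffeomorphically onto a product of two balls. In these coordinates, the derivative of $\Phi$ in the second factor vanishes, since otherwise the rank would exceed $r$. Hence $\Phi$ depends only on the first factor.

For $w,w'$ near $w^\circ$, let $\widetilde w$ be the point with coordinates $(\Phi_1(w'),\Pi(w-w^\circ))$. Then
$$\Phi(\widetilde w)=\Phi(w'),\qquad \widetilde w-w\in\Delta,$$
and $\widetilde w\to w^\circ$ as $w,w'\to w^\circ$.

Choose a rational $w'\in\mathcal E_{N+1}$ close to $w^\circ$, with all allowed coordinates positive. For small $\zeta>0$, obtain $w$ by rescaling $w^\circ$ and adding the tails
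$$P(i=n)=P(j=n)=\zeta2^{-n},\qquad \pi_n:=P(k\ge n)=\zeta^{4^n}\qquad(N<n<\infty).$$
Then $\widetilde w$ is a triple of probability distributions with these same tails. Use $w'$ in the finite model and $\widetilde w$ in the infinite model. The answers in (T1) and (T2) have identical distributions in the two models.

**Step 2: The signs.** Write $\sigma_n=E[\varepsilon\mid k=n]$, and set $\sigma_n=0$ for $3\le n\le N$. In the finite model, set $\sigma_{N+1}=1$. In the infinite model, set $\sigma_n=(-1)^n$ for $n>N$. In each model, choose $\sigma_1,\sigma_2$ to solve
$$\sum_nP(k=n)\,\sigma_n=0,\qquad\sum_nP(k=n)P(i<n)\,\sigma_n=0.$$
The determinant is $P(k=1)P(k=2)P(i=1)$, which is bounded away from zero near $w^\circ$. The remaining terms in each equation total at most $P(k>N)$ in absolute value. So $|\sigma_1|,|\sigma_2|\le1$ if the points in Step 1 are close enough to $w^\circ$. In the finite model, the solution is rational.

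In both models, $\varepsilon$ is now uniform and independent of $I_{k\ge i+1}$. In particular, the answers in (T3) have identical distributions.

**Step 3: The densities.** For each $o\in\{*,0,1\}$, define points $z_n$ and a target curve $z(t)$ in the plane:
$$o=*:\qquad z_n=\big(P(k\ge n-1),\,P(k\ge n+1)\big),\qquad z(t)=(t,t^3);$$
$$o=\ell:\qquad z_n=\big(P(k>n,\theta^\ell\varepsilon=1),\,P(k>n,\theta^\ell\varepsilon=-1)\big),\qquad z(t)=(t^{17},t^{18}).$$
We have $z_\infty=(0,0)$, and $z_0$ is $(1,1)$ or $(\frac12,\frac12)$. We claim that, for every small $t$, there is a finite index $n=n(t)>0$ such that $z_n=(u',v')$ and $z(t)=(u,v)$ satisfy
$$u'\ge2u,\qquad v'/u'\le v/u.\tag{6}$$

In the finite model, take $n=N+1$ for $o=*$, and $n=N$ for $o=\ell$. Then $v'=0<u'$, and Eq. (6) holds for small $t$.

In the infinite model with $o=*$, take the largest $n$ with $\pi_{n-1}\ge2t$. Then $v'=\pi_n^4<16t^4$, so $v'/u'\le8t^3\le t^2$.

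In the infinite model with $o=\ell$, let $m>N$ be the least index with $\theta^\ell(-1)^m=1$ and $\pi_m\le t$. Take $n=m-1$. For small $t$, minimality gives $\pi_{m-2}>t$, and so $\pi_m>t^{16}$. Hence $u'\ge\pi_m-\pi_m^4\ge\pi_m/2\ge2t^{17}$. Also $v'\le\pi_m^4$, so $v'/u'\le2t^3\le t$. This proves the claim.

Since $v'/u'\le v/u<1$, the target is a nonnegative combination of $z_{n(t)}$ and $z_0$. The first coefficient is at most $u/u'\le\frac12$, and the second is at most $2v\le\frac12$. Giving the remaining weight to $z_\infty$, we obtain a convex combination
$$z(t)=\sum_{n\in\{n(t),0,\infty\}}\lambda_n(t)\,z_n.$$
In the finite model, its coefficients are rational polynomials in $t$.

In the infinite model, $t\le\pi_{n(t)-1}$ for every $o$. Since $\pi_n$ decays doubly exponentially, $P(i=j=n(t))=\zeta^24^{-n(t)}\ge t$ for small $t$. We can therefore fix a rational $t_0\in(0,1)$, common to both models, such that for $t<t_0$ all the preceding estimates hold and $P(i=j=n)\ge t$ for each of the three indices used.

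Draw $T$ uniformly, independently of $(\alpha,\beta,\gamma)$. Given $T=t<t_0$, draw the three $\tau_o$ independently, with
$$P(\tau_o=n\mid T=t)=\frac{t\,\lambda_n(t)}{P(i=j=n)}.$$
These probabilities sum to at most one. With the remaining probability, and whenever $T\ge t_0$, let $\tau_o$ be a symbol that equals no index. The outcome uses $T$ as its position under the questions $\mathrm{sel}_o$, and a fresh uniform position otherwise.

Under $\mathrm{sel}_o$, the event $C=1$ has density $t$ on $(0,t_0)$ and zero elsewhere. Given $C=1$ and $T=t$, the common index $i=j$ has distribution $\lambda_n(t)$ and is independent of $\gamma$. This proves (A3).

The target and the uniformity of $\varepsilon$ determine the joint distribution of $(A,B,T)$ on the event $C=1$ in every test of (T4). Moreover, $(A,B)$ is independent of $T$, and by Steps 1 and 2 it has the same distribution in both models. By subtraction, the models also agree on $C=0$. Finally, (T5) involves only constants and marginals already considered. So the two models agree on the distribution of $(A,B,C,T)$ in every test.

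**Step 4: Realization on $G^*$.** We distribute $\alpha,\beta,\gamma,\tau$ along the four channels of (F4), in that order. Suppose that one of these variables has probability mass function $p$. Give each hyperedge $e$ of its channel an independent variable, called a *copy*, with distribution $p_e$ chosen so that $\prod_ep_e$ is proportional to $p$. A hyperedge in several channels carries an independent copy for each.

In the finite model, let one $p_e$ equal $p$ and the others be uniform on its support. In the infinite model, take $p_e$ proportional to $p^{1/c}$, where $c$ is the size of the channel. These powers are summable. For $\alpha,\beta,\gamma$, this follows from the tails in Step 1. For $\tau$, we have $P(\tau_o=n)\le\pi_{n-1}$ for large $n$, and each joint probability is at most the geometric mean of its three marginals.

Each switch checks, for every channel, that all the copies it sees are equal. All checks succeed exactly when the copies agree throughout each channel. This event has positive probability. Given it, the four common values are independent and have the required distributions.

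Choose a positive rational $\kappa$ smaller than the probability of this event in both models. Let a switch output $1$ when its predecessor does (if it has one), its own check succeeds, and a private coin comes up heads. The probability that a check succeeds, given that the earlier ones do, is at least $\kappa$. We can therefore choose the coins so that $P(W_1=1)$ and every $P(W_{n+1}=1\mid W_n=1)$ equal $\kappa$. The switches then have the same joint distribution in both models.

Let the six new variables follow (A1) and (A2), with a common rational distribution over tests. Team members compute their answers from their copies. When $Q_Y$ is low or high, $Y$ is uniform on the prescribed cell. Otherwise its label is its answer if $\mathcal C=\{Y\}$, and $0$ if not. Under $\mathrm{sel}_o$, it draws its position from the conditional distribution of $T$ given its copy of $\tau$. Under the other questions, it draws a fresh uniform position.

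Given $S=1$, the two models agree by Steps 1–3. Given $S=0$, all answers are $0$ and the position of $Y$ is independent and uniform, so they agree there too. Their common distribution is admissible. In the finite model, all probabilities are rational, and the conditional densities of $T$ given $\tau$ are piecewise polynomial. It is therefore a rational SCM. ∎

*Proof of Theorem 3.* Lem. 1 provides a frame, and hence a diagram $G^*$. Fix $\delta$ and a tile set $\mathcal T$. By Lem. 2(b), every rational SCM with an admissible distribution has $\theta=1$. By Lem. 2(a), it falls under case (ii) if some model with $\theta=-1$ generates the same distribution, and under case (i) otherwise. The statements about $E[Y_x]$ follow because $P(S=1)>0$ and $Y_x=Y$ on $S=0$. By Lems. 2 and 3, some such rational SCM falls under case (ii) if and only if $\mathcal T$ has a tiling.

Suppose that an algorithm distinguishes the two cases. Enumerate all rational SCMs on $G^*$ with the domains of Appendix I, and run the algorithm on those whose distribution is admissible. In parallel, search for a finite square that cannot be tiled. The first search finds an instance of case (ii) exactly when a tiling exists, and the second succeeds exactly when none does. This decides whether $\mathcal T$ has a tiling, contradicting Berger's theorem.

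For the last statement, let $A,B,Y$ form a triangle of bidirected edges. Take the teams $\{A\},\{B\},\{Y\}$. Let $H_\gamma=\{\{A,B\}\}$, let $H_\beta$ consist of the other hyperedges containing $A$, and let $H_\alpha$ contain the rest. The three edges and $\{Y\}$ serve as channels. This frame has no switches, so $S\equiv1$. ∎

*Proof of Theorem 1, (c)⇒(a).* By Lem. 1, it suffices to show that (c) fails whenever $H$ has a frame. Apply Lem. 3 to a single tile that matches itself, with $\delta=\frac14$. Let $M$ be the resulting SCM on $G^*$ with $\theta=-1$.

Define an SCM on $G$ with the same variables $U_e$, $e\in H$. Each node ignores its parents in $G$ and outputs its entire response function in $M$. For nodes of $\boldsymbol V$, this output has a finite domain. For $Y$, it is a finite vector of reals, which we encode in $[0,1]$ by a Borel isomorphism.

Suppose that an equivalent SCM with finite confounders exists. The private noise of each discrete node can be replaced by the finite response table that it selects, so we may take this SCM to be canonical. Evaluate each of its nodes at a fixed value of its parents, and decode the result as a response function on $G^*$. Keep the mechanisms of the six new variables from $M$.

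The result is a canonical SCM on $G^*$ that is equivalent to $M$. It has the same admissible distribution and the same effect, so its sign is $-1$ by Lem. 2(a). This contradicts Lem. 2(b). ∎

### Proof of Proposition 1

If any sequence of removals gets stuck before reaching $\{\{Y\}\}$, then $H$ has a frame by Lem. 1. The preceding proof shows that (c) fails, so $G$ is irreducible. The order of removals is therefore immaterial.

To find a removable family in $K$, consider each ordered pair of distinct hyperedges $f,e\in K$. Test the class of $f$ under linkage through the nodes outside $f\cap e$. If $F$ is removable with host $e$ and $f\in F$, then $f\cap e=\partial F$. The tested class then lies within $F$ and has its boundary within $\partial F$, so it is removable. At most $|H|$ removals are needed, which gives a polynomial-time algorithm.

Now suppose that all confounders have two elements. If the c-component of $Y$ is a tree, first remove the singletons other than $\{Y\}$. Next remove each other c-component as a whole, since its boundary is empty. Finally, remove the edges of the tree one at a time, working from the leaves toward $Y$.

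If the c-component contains a cycle, let $K_0$ consist of its edges, the edges of a shortest path from it to $Y$, and $\{Y\}$. This family is connected, and each of its nodes belongs to at least two of its members. Suppose that $F$ is the first removed family that meets $K_0$, and take $f\in F\cap K_0$.

Since $K_0$ is connected and $\{Y\}\notin F$, the boundary $\partial F$ is nonempty. It is a proper subset of $f$, because no other hyperedge contains $f$. So $f=\{u,v\}$ with $\partial F=\{u\}$. The node $v$ belongs to another member of $K_0$. That member does not contain $u$, and so it lies outside $F$. Hence $v\in\partial F$, a contradiction. No member of $K_0$ is ever removed, and $G$ is irreducible. ∎
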